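\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}
\usepackage{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\emptyset}{\varnothing}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
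\newcommand{\bw}{\mathbf w}
\newcommand{\tz}{\tilde{\mathbf z}}
\newcommand{\tu}{\tilde{\mathbf u}}
\newcommand{\tw}{\tilde{\mathbf w}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}

\title{\bfseries Distributed min-max problems without constraint qualifications: a regularised splitting method and an impossibility theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of distributed primal-dual methods for convex-concave min-max problems rests on the existence of a multiplier for the consensus constraint. We study what can be achieved, in finite dimensions, when only a saddle point is known to exist. We prove that no black-box method converges almost surely to a solution of every solvable instance, even if it is centralised and has exact function values, subgradients and proximity operators. In particular, the Douglas--Rachford shadow sequence can be unbounded although a minimiser exists and there is no duality gap. We also show that the distributed proximal-reflected-gradient method can fail to converge when the saddle point is unique, the domains are bounded and the coupling is bilinear. On the positive side, for couplings with locally Lipschitz gradients, we give a regularised method which uses one exchange between neighbours per iteration, together with global scalar sums. Its iterates approach the solution set whenever this set is nonempty and bounded. They converge to a saddle point at a polynomial rate, with an instance-dependent exponent, on every solvable instance with semialgebraic nonsmooth terms and semialgebraic or real-analytic couplings. This includes every semidefinite program that has an optimal solution, whatever its duality gap.
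\end{abstract}

\paragraph{Keywords} distributed optimisation, min-max problems, constraint qualification, primal-dual splitting, Douglas--Rachford algorithm, iterative regularisation
\paragraph{MSC2020} 90C25, 90C47, 68W15, 47H05, 65K05

\section{Introduction}

This work asks when a network of agents can solve the following \emph{min-max problem}, given only that it has a solution.

\begin{problem}\label{prob}
For $i\in\{1,\ldots,n\}$, let $f_i:\R^p\to(-\infty,+\infty]$ and $g_i:\R^q\to(-\infty,+\infty]$ be proper, lower semicontinuous (lsc) and convex. Let $\phi_i:\R^p\times\R^q\to\R$ be differentiable, convex-concave on $\dom f_i\times\dom g_i$, and have a locally Lipschitz gradient on the closure of this set. Suppose that $\bigcap_i(\dom f_i\times\dom g_i)$ is nonempty. Find a saddle point, on this intersection, of
\[
\min_{x}\max_{y}\;\sum_{i=1}^n\bigl(f_i(x)+\phi_i(x,y)-g_i(y)\bigr).
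\]
\end{problem}

Agent $i$ has access to $\nabla\phi_i$ and to the proximity operators of $f_i$ and $g_i$, and communicates with its neighbours. Malitsky and Tam~\cite{MT23} gave a method for this setting under global Lipschitz continuity. Atenas, Dao, Tam and Torregrosa-Bel\'en~\cite{ADTT} covered the locally Lipschitz case with their \emph{distributed proximal-reflected-gradient method with linesearch} (DPRGL), which is our starting point. Heterogeneous stepsizes and acceleration are treated in~\cite{TTZ,NNT}. All of these works actually solve the inclusion
\begin{equation}\label{eq:kkt}
0\in\sum_{i=1}^n\bigl(\partial f_i(x)+\nabla_x\phi_i(x,y)\bigr),\qquad
0\in\sum_{i=1}^n\bigl(\partial g_i(y)-\nabla_y\phi_i(x,y)\bigr).
\end{equation}
We say that an instance \emph{has a multiplier} if \eqref{eq:kkt} is solvable. To pass from Problem~\ref{prob} to \eqref{eq:kkt}, the main result of \cite{ADTT} assumes subdifferential sum rules. These depend on how the private domains meet, so no agent can check them on its own. When there is no multiplier, the Lyapunov function has no solution at which to be centred. One then loses the boundedness of the iterates, and with it the lower bound on the linesearch stepsizes.

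Less is known in this situation, even for two convex functions. Ryu, Liu and Yin~\cite{RLY} proved that, under strong duality, the Douglas--Rachford iterates are asymptotically feasible and their averaged objective values are asymptotically optimal. They identify the limit of the iterates provided that it exists; see also~\cite{LRY}. The convergence theorem of Bauschke and Moursi~\cite{BM} for inconsistent problems needs a shifted version of \eqref{eq:kkt} to be solvable. Penalty methods give approximately feasible and approximately optimal points without multipliers~\cite{NPG}. Singular conic programs can be treated by facial reduction, which relies on exact solutions of auxiliary problems~\cite{BW,PFA}.

We prove three main results.
\begin{enumerate}
\item \emph{No method solves every solvable instance} (Theorem~\ref{th:barrier}). Take any black-box method, possibly centralised and randomised, which almost surely solves the instances that have a multiplier. On some instance in $\R^3$ with a compact solution set, its outputs almost surely do not converge. On some solvable instance in $\R^4$, they are almost surely unbounded and do not approach the solution set. Neither instance has a duality gap. In particular, convergence of the iterates cannot be added to the conclusions of~\cite{RLY}.
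\item \emph{Uniqueness does not rescue DPRGL} (Theorem~\ref{th:counter}). Its ergodic averages approach the solution set whenever that set is nonempty and bounded. However, for two agents and any sufficiently small constant stepsize, its iterates fail to converge on an instance with bounded domains, a bilinear coupling and a unique saddle point.
\item \emph{A regularised method converges without constraint qualifications in two large classes} (Theorem~\ref{th:main}). Its iterates approach the solution set whenever that set is nonempty and bounded. By the first result, no method can guarantee more than this in the sense of convergence to a point, nor dispense with boundedness in general. If the data are \emph{tame}, for instance semialgebraic or real-analytic, then the existence of a saddle point alone gives convergence at a rate $\mathcal O(k^{-\gamma})$, where $\gamma>0$ depends on the instance.
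\end{enumerate}

Several ingredients come from earlier work. The energy inequality used throughout is that of~\cite{ADTT}. Following a slowly moving regularised solution is the iterative regularisation of Bakushinskii and Polyak~\cite{BP} and Bruck~\cite{Bruck}. Balancing a Tikhonov term against a penalty according to a H\"older exponent is also classical~\cite{Vasilev}, and the effect of such a balance on singular semidefinite programs is studied in~\cite{TLMO}. What we add on the algorithmic side is a restart rule that makes knowledge of the exponent unnecessary, and an analysis of the linesearch with unbounded dual iterates. The negative results use the resisting-oracle idea of Nemirovski and Yudin~\cite{NY}. The closest results we know are finite-horizon lower bounds for convex bilevel problems~\cite{ZCXZ} and non-convergence examples for particular algorithms~\cite{BoPa}. Theorem~\ref{th:barrier} excludes asymptotic convergence for all methods, in a fixed dimension.

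Section~\ref{s:not} fixes notation and Section~\ref{s:ex} gives two examples. Section~\ref{s:ref} reformulates Problem~\ref{prob} without multipliers. DPRGL is examined in Section~\ref{s:dprgl}, the regularised method in Section~\ref{s:alg}, and general black-box methods in Section~\ref{s:barrier}. Section~\ref{s:conc} lists limitations and open questions.

\section{Notation and definitions}\label{s:not}

We write $\iota_U$ and $N_U$ for the indicator function and the normal cone of a closed convex set $U$, and $J_A=(\Id+A)^{-1}$ for the resolvent of a maximally monotone operator. Thus $J_{\partial f}=\prox_f$; see~\cite{BC} for background.

Boldface denotes vectors $\bz=(z_1,\ldots,z_n)$ with $z_i=(x_i,y_i)\in\R^p\times\R^q$, and $\cD$ is the subspace on which $z_1=\cdots=z_n$. We set $h_i(z_i):=f_i(x_i)+g_i(y_i)$, $B_i:=(\nabla_x\phi_i,-\nabla_y\phi_i)$ and
\[
h(\bz):=\sum_{i=1}^nh_i(z_i),\qquad A:=\partial h,\qquad B(\bz):=\bigl(B_1(z_1),\ldots,B_n(z_n)\bigr).
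\]
The operator $B$ is monotone on $U:=\overline{\dom}\,h$ and Lipschitz continuous on bounded subsets of $U$. The sum $A+B=A+(B+N_U)$ is maximally monotone. Indeed, $B+N_U$ is maximally monotone, and its domain has the same relative interior as $\dom A$~\cite[Theorems~2 and~3]{Rock}.

A \emph{mixing matrix} of a connected graph is a symmetric matrix $W\preceq I$ whose off-diagonal entries vanish outside the edges and for which $\ker(I-W)$ consists of the constant vectors. As in \cite{ADTT}, mixing matrices $W_1$ and $W_2$ act on the copies of $x$ and of $y$, respectively. We put $W:=(W_1,W_2)$ and $K:=(I-W)^{1/2}$, so that $K$ is self-adjoint and $\ker K=\cD$.

\begin{definition}
A function $F:\R^d\to(-\infty,+\infty]$ is \emph{tame} if, for every bounded box $U$, the graph of its restriction to $U\cap\dom F$ is globally subanalytic.
\end{definition}

Semialgebraic functions are tame, and so are functions that are real-analytic on $\R^d$. In particular, both regression models in \cite[Section~3]{ADTT} have tame data. We need two facts from~\cite{vdDM}. First, a set defined from globally subanalytic sets by a first-order formula is globally subanalytic. Second, a bounded globally subanalytic curve $\xi:(0,1]\to\R^d$ has a limit $\xi(0^+)$, and
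\begin{equation}\label{eq:puiseux}
\|\xi(\eta)-\xi(0^+)\|=\mathcal O(\eta^\gamma)\quad\text{for some }\gamma>0.
\end{equation}

\section{Examples without multipliers}\label{s:ex}

\begin{example}[Private ambiguity sets]
In a distributionally robust model with three environments, let $y$ range over the probability simplex of $\R^3$. Suppose that two agents each restrict $y$ to a Euclidean ball about their own empirical distribution, and that the balls are externally tangent at a point $\bar y$ with positive entries. Every minimiser $x^*$ of the total loss under $\bar y$ gives a saddle point. For \eqref{eq:kkt} to hold, however, $\sum_i\nabla_y\phi_i(x^*,\bar y)$ must lie in the plane spanned by $(1,1,1)$ and the difference of the two centres.
\end{example}

\begin{example}[Semidefinite programs]\label{ex:sdp}
Let $f_1$ and $f_2$ be the indicator functions of the positive semidefinite cone and of an affine subspace which meets it. Take $\phi_1$ linear in $x$, $\phi_2=0$ and $g_1=g_2=\iota_{\{0\}}$. In this way every feasible semidefinite program is a tame instance of Problem~\ref{prob}. A standard example with $3\times3$ matrices is
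\[
\min\{X_{22}:\ X\succeq0,\ X_{11}=0,\ X_{22}+2X_{13}=1\}.
\]
Its optimal value $1$ is attained, while the dual value is $0$. Hence there is no multiplier.
\end{example}

\section{Reformulation as a variational inequality}\label{s:ref}

Let $\cZ:=\cD\cap\dom h$, and let $S\subseteq\cZ$ consist of the vectors whose common component solves Problem~\ref{prob}. For $\tz\in\cZ$, consider the proper lsc convex function
\[
\Gamma(\bz;\tz):=h(\bz)-h(\tz)+\langle B(\tz),\bz-\tz\rangle .
\]

\begin{proposition}\label{prop:vi}
For $\bz^*\in\cZ$, the following are equivalent: {\rm(i)} $\bz^*\in S$; {\rm(ii)} $\Gamma(\bz;\bz^*)\geq0$ for all $\bz\in\cD$; {\rm(iii)} $\Gamma(\bz^*;\tz)\leq0$ for all $\tz\in\cZ$. In particular, $S$ is closed and convex.
\end{proposition}
\begin{proof}
Since the $\phi_i$ are differentiable, (ii) combines the necessary and sufficient optimality conditions of the two convex problems that define a saddle point. Monotonicity of $B$ shows that (ii) implies (iii). Conversely, given $\bz\in\cZ$, apply (iii) at $\tz=\bz^*+\lambda(\bz-\bz^*)$, use the convexity of $h$, divide by $\lambda$ and let $\lambda\downarrow0$.
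\end{proof}

Since the range of $K$ is $\cD^\perp$, the common component of $\bz^*\in\cD$ solves \eqref{eq:kkt} exactly when $-K\bu^*\in(A+B)(\bz^*)$ for some $\bu^*$. We then call $\bu^*$ a multiplier at $\bz^*$. The sum rules assumed in \cite{ADTT} read
\begin{equation}\label{eq:sum}
\partial(h+\iota_\cD)=\partial h+N_\cD,
\end{equation}
and they provide a multiplier at every point of $S$. The next lemma is our substitute for them.

\begin{lemma}\label{lem:approx}
Let $(\varepsilon_j)$ and $(\eta_j)$ be bounded positive sequences and let $\chi:\cZ\to[0,\infty)$. Suppose that
\[
\Gamma(\bz^j;\tz)+\|K\bz^j\|^2/\eta_j\leq\varepsilon_j\chi(\tz)\quad\text{for all }j\text{ and all }\tz\in\cZ.
\]
\begin{enumerate}
\item If $\varepsilon_j\to0$ and $\eta_j\to0$, then every cluster point of $(\bz^j)$ belongs to $S$.
\item If $S$ is nonempty and bounded, then $(\bz^j)$ is bounded.
\end{enumerate}
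\end{lemma}
\begin{proof}
As $\Gamma(\cdot;\tz)$ has an affine minorant, $\|K\bz^j\|^2\leq C\eta_j(1+\|\bz^j\|)$ for some $C$. Assertion (i) follows from this, lower semicontinuity and Proposition~\ref{prop:vi}(iii).

For (ii), suppose that $\|\bz^j\|\to\infty$ along a subsequence. Take $\bz^*\in S$ and $r>\operatorname{diam}S$, and put $\lambda_j:=r/\|\bz^j-\bz^*\|$. Along a further subsequence, $\bar\bz^j:=\bz^*+\lambda_j(\bz^j-\bz^*)$ tends to a point $\bar\bz$. We have $K\bar\bz^j=\lambda_jK\bz^j\to0$. By convexity, $\Gamma(\bar\bz^j;\tz)\leq\lambda_j\varepsilon_j\chi(\tz)\to0$ for each $\tz\in\cZ$. Hence $\bar\bz\in S$, which contradicts $\|\bar\bz-\bz^*\|=r$.
\end{proof}

\section{Forward-reflected splitting in the absence of multipliers}\label{s:dprgl}

Fix $\alpha,\beta\in(0,1)$ and $\bar\tau>0$ with $\bar\tau\|K\|<(1-\beta)/2$. Start from $\bz^{-1}=\bz^0\in\dom h$, $\bu^0=0$ and $\tau_{-1}=\bar\tau$. Given parameters $\varepsilon_k,\eta_k\geq0$, consider
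\begin{equation}\label{eq:it}
\left\{\begin{aligned}
\bu^{k+1}&=(\bu^k+\tau_{k-1}K\bz^k)/(1+\tau_{k-1}\eta_k),\\
\mathbf d^k&=K(\bu^{k+1}-\bu^k)+B(\bz^k)-B(\bz^{k-1}),\\
\bz^{k+1}&=J_{\tau_k(A+\varepsilon_k\Id)}\bigl(\bz^k-\tau_k(K\bu^{k+1}+B(\bz^k))-\tau_{k-1}\mathbf d^k\bigr),
\end{aligned}\right.
\end{equation}
where $\tau_k$ is the largest of $\bar\tau,\alpha\bar\tau,\alpha^2\bar\tau,\ldots$ for which
\begin{equation}\label{eq:ls}
\tau_k\|B(\bz^{k+1})-B(\bz^k)\|\leq\tfrac{\sqrt\beta}{2}\|\bz^{k+1}-\bz^k\|.
\end{equation}
For $\varepsilon_k=\eta_k=0$, this is DPRGL with trial stepsize $\bar\tau$~\cite[Proposition~6.3]{ADTT}.

Write $\bw^k:=(\bz^k,\bu^k)$, and let $\nu^{k+1}\in A(\bz^{k+1})$ be the subgradient produced by the resolvent. For $\bw=(\bz,\bu)$, define
\begin{align*}
\cV_k(\bw)&:=\tfrac12\|\bw^k-\bw\|^2+\tau_{k-1}\bigl\langle K(\bu^k-\bu)-B(\bz^k)+B(\bz^{k-1}),\bz^k-\bz\bigr\rangle+\tfrac14\|\bz^k-\bz^{k-1}\|^2,\\
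\cR_k(\bw)&:=\tau_k\bigl\langle\bz^{k+1}-\bz,\nu^{k+1}+\varepsilon_k\bz^{k+1}+B(\bz^{k+1})+K\bu\bigr\rangle+\tau_{k-1}\bigl\langle\bu^{k+1}-\bu,\eta_k\bu^{k+1}-K\bz\bigr\rangle.
\end{align*}
The following estimates are essentially \cite[Lemmas~5.3 and~5.4]{ADTT}. The reference point $\bw$ need not be a solution.

\begin{lemma}\label{lem:energy}
Let $c_0:=(1-\beta)/4-\bar\tau\|K\|/2>0$. For all $k\in\N$ and all $\bw$:
\begin{enumerate}
\item $\frac14\|\bw^k-\bw\|^2\leq\cV_k(\bw)\leq\|\bw^k-\bw\|^2+\frac12\|\bz^k-\bz^{k-1}\|^2$, and $\sqrt{\cV_k}$ is $1$-Lipschitz;
\item $\cV_{k+1}(\bw)+\cR_k(\bw)+c_0\|\bz^{k+1}-\bz^k\|^2\leq\cV_k(\bw)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The term of $\cV_k$ containing $K$ is at most $\frac{1-\beta}4\|\bw^k-\bw\|^2$ in absolute value. By \eqref{eq:ls}, the term containing $B$ is at most $\frac14\|\bz^k-\bz^{k-1}\|^2+\frac\beta4\|\bz^k-\bz\|^2$ in absolute value. This gives both bounds. Moreover, $\cV_k$ is a nonnegative quadratic function whose Hessian has norm at most $2$, so its square root is $1$-Lipschitz.

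(ii) Put $\delta\bz:=\bz^{k+1}-\bz^k$ and $\delta\bu:=\bu^{k+1}-\bu^k$. Substituting \eqref{eq:it} into $\cR_k$ gives
\begin{multline*}
\cV_{k+1}(\bw)+\cR_k(\bw)-\cV_k(\bw)=-\tfrac14\|\delta\bz\|^2-\tfrac12\|\delta\bu\|^2-\tfrac14\|\bz^k-\bz^{k-1}\|^2\\
-\tau_{k-1}\langle K\delta\bu+B(\bz^k)-B(\bz^{k-1}),\delta\bz\rangle.
\end{multline*}
Young's inequality and \eqref{eq:ls} bound the right-hand side by $-c_0\|\delta\bz\|^2$.
\end{proof}

\subsection{Ergodic convergence}

\begin{proposition}\label{prop:erg}
Suppose that $S$ is nonempty and bounded. Let $(\bz^k)$ be generated by DPRGL, and set $T_N:=\sum_{k=0}^N\tau_k$ and $\hat\bz^N:=T_N^{-1}\sum_{k=0}^N\tau_k\bz^{k+1}$. Then $\dist(\hat\bz^N,S)\to0$.
\end{proposition}
\begin{proof}
Fix $\bw=(\bz,0)$ with $\bz\in\dom A$. By monotonicity, $\cR_k(\bw)\geq-C(\tau_k+\tau_{k-1})\sqrt{\cV_{k+1}(\bw)}$ for some $C$. Hence $\sqrt{\cV_{k+1}(\bw)}\leq\sqrt{\cV_k(\bw)}+C(\tau_k+\tau_{k-1})$. If $(T_N)$ were bounded, then $(\bw^k)$ would be bounded, and backtracking would keep $(\tau_k)$ away from zero \cite[Remark~5.8]{ADTT}. This is a contradiction, so $T_N\to\infty$.

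For $\tz\in\cZ$ and any $\tu$, we have $\cR_k(\tz,\tu)\geq\tau_k\bigl(\Gamma(\bz^{k+1};\tz)+\langle K\bz^{k+1},\tu\rangle\bigr)$. Sum Lemma~\ref{lem:energy}(ii), apply Jensen's inequality and choose $\tu=T_NK\hat\bz^N/2$. This yields
\[
\Gamma(\hat\bz^N;\tz)+\tfrac14T_N\|K\hat\bz^N\|^2\leq\|\bz^0-\tz\|^2/T_N,
\]
and Lemma~\ref{lem:approx} applies.
\end{proof}

\subsection{Non-convergence with a unique saddle point}

The iterates themselves can behave differently. In the construction below, the dual iterates follow a slow differential equation at each of infinitely many scales. Two of their coordinates rotate while a third drifts, until the rotating point strikes a wall. The impact forces a primal excursion whose size does not depend on the scale.

\begin{theorem}\label{th:counter}
Let $n=2$, let all entries of $W_1$ and $W_2$ equal $1/2$, and let $0<\tau<\min\{\sqrt\beta,1-\beta\}/2$. There is an instance of Problem~\ref{prob} with $p=5$, $q=3$, bounded domains, $\phi_1$ bilinear, $\phi_2=0$ and $S=\{0\}$ on which DPRGL, with $\bz^0=0$ and $\bar\tau=\tau$, satisfies $\tau_k\equiv\tau$ and $\limsup_k\|\bz^k\|\geq1/2$.
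\end{theorem}
\begin{proof}
\emph{Step 1: reduction to an inductive construction.} Here $K\bz=\frac12(z_1-z_2,z_2-z_1)$. Write $x=(a,c,s_1,s_2,s_3)$, $y=(b,s_4,s_5)$ and $s=(s_1,\ldots,s_5)$. Let $X$ and $Y$ be the boxes in which all coordinates lie in $[-2,2]$ and $c,s_1,s_5\geq0$. For convex functions $P$ and $Q$, let $\mathcal I(P,Q)$ be the instance with
\[
f_1=P-\sqrt{s_1}+\iota_X,\qquad g_1=Q-\sqrt{s_5}+\iota_Y,\qquad\phi_1=ab,\qquad\phi_2=0,
\]
in which $f_2$ and $g_2$ are the indicator functions of the parts of $X$ and $Y$ where the $s$-coordinates vanish. As $B$ is $1$-Lipschitz, the stepsize $\tau$ is always accepted.

Set $P_0=Q_0=-1$ and $k_0=0$. We construct finite convex functions $P_j\geq P_{j-1}$, $Q_j\geq Q_{j-1}$ and integers $k_j>k_{j-1}$ such that:
\begin{enumerate}[label=(\alph*)]
\item at points of $X\times Y$ with $s=0$, we have $-2^{-j}\leq P_j-c/2<-2^{-j-1}$ and $-2^{1-j}\leq Q_j<-2^{-j-1}$;
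\item $P_j=P_{j-1}$ and $Q_j=Q_{j-1}$ at the iterates $z_1^k$, $1\leq k\leq k_{j-1}$, of $\mathcal I(P_{j-1},Q_{j-1})$;
\item on $\mathcal I(P_j,Q_j)$, the $c$-coordinate of $z_1^{k_j}$ exceeds $1/2$.
\end{enumerate}
The strict inequalities in (a) also hold for $j=0$.

Given these sequences, take $P=\sup_jP_j$ and $Q=\sup_jQ_j$. By (a), $\mathcal I(P,Q)$ is the game $\min_{a,c}\max_b\,(c/2+ab)$ with $|a|,|b|\leq2$, $c\in[0,2]$ and $s=0$. Its only saddle point is the origin. A proximal point is unchanged if the function is increased while its value at that point is kept. By (b), the first $k_j$ iterates on $\mathcal I(P,Q)$ are therefore those on $\mathcal I(P_j,Q_j)$, and (c) proves the theorem.

It remains to construct stage $j$. The subdifferentials of $f_1$ and $g_1$ at stage $j-1$ are empty where $s_1=0$ and $s_5=0$, respectively. We can thus choose $\kappa\in(0,1]$ such that $s_1,s_5\geq8\kappa$ at the finitely many iterates listed in (b).

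\emph{Step 2: a reference curve.} Let $r,\lambda\in(0,1)$ be small, with $\theta:=\sqrt{\lambda/r}\leq\pi/2$. Choose $T$ within $2\pi$ of $2\lambda^{-3/2}r^{-1/2}$ so that $T+\theta$ is an odd multiple of $\pi$, and put $\ell:=\lambda T+r(1+\cos\theta)$. Define a continuous curve $\mu(t)\in\R^5$, with $\mu(0)=0$, by
\[
\mu_1=\mu_5=\frac{\lambda t+6r(1-e^{-t})}{\kappa},\qquad
\dot\mu_2=\lambda-\frac{\tilde c}{\ell},\qquad\dot\mu_3=\mu_4-\frac{\tilde c}{\ell},\qquad\dot\mu_4=r-\mu_3 .
\]
Here derivatives are taken from the right, $\tilde c(t):=0$ for $t<T$, and $\tilde c(t):=\ell(\lambda+\mu_4(t))/2$ for $t\geq T$. On $[0,T]$ we have $\mu_2=\lambda t$, $\mu_3=r(1-\cos t)$ and $\mu_4=r\sin t$.

The sum $\mu_2+\mu_3$ equals $\ell$ for $t\geq T$ and increases on $[T-\pi/2,T]$. For $t\leq T-\pi/2$, it is at most $\ell-\lambda\pi/2+r(1-\cos\theta)$, which is less than $\ell$ because $r(1-\cos\theta)\leq\lambda/2$. Hence
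\begin{equation}\label{eq:wall}
\mu_2+\mu_3\leq\ell,\quad\text{with equality whenever }\tilde c\neq0.
\end{equation}
Let $D(t):=\int_0^t\dot\mu_1^2\leq(2\lambda^2t+36r^2)/\kappa^2$. For fixed $r$, as $\lambda\to0$, we have $\lambda^2T\to0$ and $\tilde c(T)=\ell(\lambda+r\sin\theta)/2\to1$. Also, $1-\cos t+|\sin t|<6(1-e^{-t})$ for $t>0$. Choosing first $r$, then $\lambda$, and then $T'>T$ close to $T$, we obtain $3/4\leq\tilde c\leq2$ on $[T,T']$ and
\begin{equation}\label{eq:small}
|\mu_2|+|\mu_3|+|\mu_4|\leq\kappa\mu_1,\qquad D+\lambda|\mu_2|+3|\mu_3|+3|\mu_4|\leq2^{-j-3}\qquad\text{on }[0,T'].
\end{equation}
Finally, choose $t_0\in(0,T)$ so small that $\varrho:=\mu_1(t_0)$ satisfies
\begin{equation}\label{eq:rho}
\kappa\varrho(\lambda+2/\ell)\leq2^{-j-3},\qquad10\varrho/\kappa<(T'-T)/(4\ell).
\end{equation}

\emph{Step 3: the new functions.} The only remaining parameter is a large number $M$. For $t\in[t_0,T']$, set
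\begin{align*}
\Lambda_t(x)&:=D(t)-\mu_1(t)Ms_1+\mu_2(t)(\lambda-Ms_2)+\mu_3(t)(a-Ms_3),\\
\Lambda'_t(y)&:=D(t)-\mu_1(t)Ms_5+\mu_4(t)(b+r-Ms_4).
\end{align*}
With $\Theta(x):=|Ms_2-\lambda+c/\ell|$ and maxima over $t\in[t_0,T']$, define
\begin{align*}
P_j&:=\max\bigl\{P_{j-1},\ -2^{-j}+c/2-Ms_1,\ -2^{-j}+\max\nolimits_t\Lambda_t+\kappa\varrho\,\Theta\bigr\},\\
Q_j&:=\max\bigl\{Q_{j-1},\ -2^{-j}+\max\nolimits_t\Lambda'_t\bigr\}.
\end{align*}
Property (a) follows from \eqref{eq:small} and \eqref{eq:rho}. At the iterates listed in (b), the choice of $\kappa$ and \eqref{eq:small} show that the last entry of each maximum is at most $-4\kappa\varrho M+\mathcal O(1)$. The middle entry of $P_j$ also tends to $-\infty$ there. Thus (b) holds for large $M$.

Let $(\tilde x(t),\tilde y(t))$ have coordinates $a=\mu_4(t)$, $b=-\mu_3(t)$, $c=\tilde c(t)$ and $s=\dot\mu(t)/M$. This point lies in $X\times Y$ for large $M$. We have $\Theta(\tilde x(t))=0$ and, for $t'\in[t_0,T']$,
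\[
\Lambda'_{t'}(\tilde y(t))=D(t')-\mu_1(t')\dot\mu_1(t),\qquad
\Lambda_{t'}(\tilde x(t))=\Lambda'_{t'}(\tilde y(t))+\bigl(\mu_2(t')+\mu_3(t')\bigr)\tilde c(t)/\ell.
\]
Since $\dot\mu_1$ is positive and decreasing, $D(t')-\mu_1(t')\dot\mu_1(t)$ is maximal, and nonnegative, at $t'=t$. By \eqref{eq:wall}, $\Lambda_{t'}(\tilde x(t))$ is also maximal at $t'=t$, where it is at least $\tilde c(t)$. Now use the strict inequalities in (a) for $j-1$ and uniform continuity. For large $M$ and all $t\in[t_0,T']$, we find that
\begin{equation}\label{eq:touch}
P_j\geq-2^{-j}+\Lambda_t+\kappa\varrho\,\Theta,\quad Q_j\geq-2^{-j}+\Lambda'_t,\quad\text{with equality at }\tilde x(t)\text{ and }\tilde y(t).
\end{equation}

Let $\tz(t)$ have first component $(\tilde x(t),\tilde y(t))$, and let its second component be the same point with $s$ set to zero. Let $\tu(t):=(\tilde u(t),-\tilde u(t))$, where $\tilde u(t)$ has zero $(a,b,c)$-coordinates and has $s$-coordinates
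\[
M\mu(t)+\tfrac12\sqrt{M/\dot\mu_1(t)}\,(1,0,0,0,1).
\]
Then $K\tu=\tu$. Adding the tangents of $-\sqrt{s_1}$ and $-\sqrt{s_5}$ to \eqref{eq:touch} shows that, on $\mathcal I(P_j,Q_j)$,
\begin{equation}\label{eq:sharp}
h(\bz)\geq h(\tz(t))-\bigl\langle K\tu(t)+B(\tz(t)),\bz-\tz(t)\bigr\rangle+\kappa\varrho\,\Theta(x_1)\quad\text{for all }\bz.
\end{equation}

\emph{Step 4: the dual iterates follow the curve.} Run DPRGL on $\mathcal I(P_j,Q_j)$. Put $\Delta:=\tau/(2M^2)$ and $t_k:=t_0+k\Delta$. Let $N$ be the last index with $t_N\leq T'$, and set $\tw_k=(\tz_k,\tu_k):=(\tz(t_k),\tu(t_k))$. Constants in $\mathcal O(\cdot)$ below are independent of $M$ and $k$. Lemma~\ref{lem:energy}(ii), inequality \eqref{eq:sharp} and the monotonicity of $B$ give
\[
\cV_{k+1}(\tw_k)+\tau\kappa\varrho\,\Theta(x_1^{k+1})\leq\cV_k(\tw_k)+\tau\langle\bu^{k+1}-\tu_k,K\tz_k\rangle .
\]
Write $\delta\tw_k:=\tw_{k+1}-\tw_k$. The primal points and these increments are bounded, so expanding the quadratic $\cV_{k+1}$ yields
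\[
\cV_{k+1}(\tw_{k+1})=\cV_{k+1}(\tw_k)-\langle\bu^{k+1}-\tu_k,\delta\tu_k+\tau K\delta\tz_k\rangle+\mathcal O(\|\delta\tw_k\|).
\]
Let $V_k:=\cV_k(\tw_k)$ and $e_k:=\|\delta\tu_k-\tau K\tz_k+\tau K\delta\tz_k\|$. Since $\|\bu^{k+1}-\tu_k\|\leq2\sqrt{V_k}+\mathcal O(1)$, we get
\begin{equation}\label{eq:rec}
V_{k+1}+\tau\kappa\varrho\,\Theta(x_1^{k+1})\leq V_k+\bigl(2\sqrt{V_k}+\mathcal O(1)\bigr)e_k+\mathcal O(\|\delta\tw_k\|).
\end{equation}

The functions $\dot\mu$, $\tilde c$ and $\dot\mu_1^{-1/2}$ have bounded variation on $[t_0,T']$. Moreover, the first component of $\tau K\tz_k$ is $M\Delta\dot\mu(t_k)$ in the $s$-coordinates and zero elsewhere. Consequently, $\sum_{k<N}e_k=\mathcal O(\sqrt M)$ and $\sum_{k<N}\|\delta\tw_k\|=\mathcal O(M)$. We also have $\|\mu(t_0)\|^2\leq3\varrho^2$, whence $V_0\leq3M^2\varrho^2+\mathcal O(M^{3/2})$. Summing \eqref{eq:rec} first gives $\max_{k\leq N}V_k=\mathcal O(M^2)$. The accumulated error in \eqref{eq:rec} is therefore $\mathcal O(M^{3/2})$. For large $M$, both $V_k$ and $\tau\kappa\varrho\sum_{k=1}^N\Theta(x_1^k)$ are thus at most $4M^2\varrho^2$, so that
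\begin{equation}\label{eq:follow}
\max_{k\leq N}\|\bu^k-\tu_k\|\leq4M\varrho,\qquad\Delta\sum_{k=1}^N\Theta(x_1^k)\leq2\varrho/\kappa.
\end{equation}

\emph{Step 5: the excursion.} Denote by $c^k$ and $s_2^k$ the corresponding coordinates of $z_1^k$, and by $M\pi^k$ the $s_2$-coordinate of $u_1^k$. The dual update gives $\pi^{k+1}-\pi^k=\Delta Ms_2^k$, and \eqref{eq:follow} gives $|\pi^k-\mu_2(t_k)|\leq4\varrho$. Let $N_1$ be the first index with $t_{N_1}\geq T$. Summing $c^k/\ell\geq\lambda-Ms_2^k-\Theta(x_1^k)$, we obtain
\[
\frac\Delta\ell\sum_{k=N_1}^{N-1}c^k\geq\int_{t_{N_1}}^{t_N}(\lambda-\dot\mu_2)-8\varrho-\frac{2\varrho}\kappa\geq\frac{3(t_N-t_{N_1})}{4\ell}-\frac{10\varrho}\kappa .
\]
By \eqref{eq:rho}, the right-hand side exceeds $(t_N-t_{N_1})/(2\ell)$ for large $M$. Hence $c^{k_j}>1/2$ for some $k_j\geq N_1$. Since $N_1>k_{j-1}$ for large $M$, property (c) holds.
\end{proof}

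\section{A regularised distributed algorithm with linesearch}\label{s:alg}

We now use \eqref{eq:it} with vanishing positive parameters. They are driven by the sum of the accepted stepsizes, so that short steps do not leave the iterates behind. Their balance is controlled by an integer \emph{level} $m$, which increases whenever the primal iterates become large. Algorithm~\ref{alg} states the method in the variable $\bv^k=K\bu^k$.

\begin{algorithm}[ht]
\caption{Regularised DPRGL with restarts for Problem~\ref{prob}}\label{alg}
Choose $\alpha,\beta\in(0,1)$, $\bar\tau>0$ with $\bar\tau\|K\|<(1-\beta)/2$, and $\bz^0\in\dom h$\;
\For{$m=2,3,\ldots$}{
Set $\bz^{-1}=\bz^0$, $\bv^0=0$, $\tau_{-1}=\bar\tau$ and $t_0=1$\;
\For{$k=0,1,\ldots$}{
\textbf{Step 1} (Dual update). With $\eta_k=t_k^{-1/3}$ and $\varepsilon_k=\eta_k^{1/m}$, compute
\[
\bv^{k+1}=\frac{\bv^k+\tau_{k-1}(I-W)\bz^k}{1+\tau_{k-1}\eta_k},\qquad\mathbf d^k=\bv^{k+1}-\bv^k+B(\bz^k)-B(\bz^{k-1}).
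\]
\textbf{Step 2} (Linesearch and primal update). Each agent computes
\[
z_i^{k+1}=\prox_{\frac{\tau_k}{1+\tau_k\varepsilon_k}h_i}\left(\frac{z_i^k-\tau_k(v_i^{k+1}+B_i(z_i^k))-\tau_{k-1}d_i^k}{1+\tau_k\varepsilon_k}\right),
\]
where $\tau_k$ is the largest of $\bar\tau,\alpha\bar\tau,\alpha^2\bar\tau,\ldots$ satisfying \eqref{eq:ls}\;
\textbf{Step 3} (Restart test). Set $t_{k+1}=t_k+\min\{\tau_{k-1},\tau_k\}$. If $\|\bz^{k+1}\|>2^m$, pass to the next level\;
}}
\end{algorithm}

Only Step~1 exchanges vectors between neighbours. As in DPRGL, the linesearch requires global scalar sums. The restart test adds one scalar to these sums.

\subsection{Tracking the regularised solutions}

For $m\geq2$ and $t\geq1$, put $\eta=t^{-1/3}$ and $\varepsilon=\eta^{1/m}$, so that $\eta\leq\varepsilon\leq1$. Let $\bz_m(t)$ be the unique zero of the maximally and strongly monotone operator $A+B+\varepsilon\Id+K^2/\eta$. Set $\bu_m(t):=K\bz_m(t)/\eta$ and $\bw_m:=(\bz_m,\bu_m)$. By the subgradient inequality and the monotonicity of $B$, the point $\bz=\bz_m(t)$ satisfies
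\begin{equation}\label{eq:path}
\Gamma(\bz;\tz)+\|K\bz\|^2/\eta+\varepsilon\langle\bz,\bz-\tz\rangle\leq0\quad\text{for all }\tz\in\cZ.
\end{equation}
In particular, Lemma~\ref{lem:approx} applies to any sequence of such points, with $\chi(\tz)=\|\tz\|^2/4$.

\begin{lemma}\label{lem:path}
There is a constant $C_1$, independent of $m$, such that for $1\leq t\leq t'\leq t+\bar\tau$,
\[
\|\bw_m(t)\|\leq C_1t^{1/3},\qquad\|\bw_m(t')-\bw_m(t)\|\leq C_1(t'-t)t^{-2/3}.
\]
\end{lemma}
\begin{proof}
The operator $\mathcal M(\bz,\bu):=((A+B)(\bz)+K\bu,-K\bz)$ is monotone. With $E:=\operatorname{diag}(\varepsilon\Id,\eta\Id)$, the point $\bw=\bw_m(t)$ satisfies $-E\bw\in\mathcal M(\bw)$. Write $\|\cdot\|_E^2:=\langle E\cdot,\cdot\rangle$ and fix $\bar{\mathbf r}\in\mathcal M(\bar\bw)$. Monotonicity gives
\[
\|\bw-\bar\bw\|_E^2\leq(\|\bar\bw\|+\|\bar{\mathbf r}\|)\,\eta^{-1/2}\|\bw-\bar\bw\|_E .
\]
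Thus $\|\bw\|_E\leq C\eta^{-1/2}$ with $C$ independent of $m$ and $t$, which proves the first bound.

Use primes for the quantities at $t'$. Then $0\preceq E-E'\preceq\frac{t'-t}{t}E'$, and monotonicity gives
\[
\|\bw-\bw'\|_{E'}^2\leq\langle(E'-E)\bw,\bw-\bw'\rangle\leq\tfrac{t'-t}t\|\bw\|_E\|\bw-\bw'\|_{E'}.
\]
Hence $\|\bw-\bw'\|\leq C\frac{t'-t}t(\eta\eta')^{-1/2}$, and the second bound follows from $t'\leq(1+\bar\tau)t$.
\end{proof}

\begin{proposition}\label{prop:track}
Consider level $m$ of Algorithm~\ref{alg} with the restart test disabled. The linesearch always terminates, and the following hold.
\begin{enumerate}
\item $\|\bw^k-\bw_m(t_k)\|\leq C_2\eta_k$ for all $k$, where $C_2$ is independent of $m$ and $k$.
\item If $(\bz_m(t_k))$ is bounded, then $\inf_k\tau_k>0$, and so $\eta_k=\mathcal O(k^{-1/3})$.
\item $t_k\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\bw_k^*=(\bz_k^*,\bu_k^*):=\bw_m(t_k)$. For every $\tau>0$,
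\[
\bz_k^*=J_{\tau(A+\varepsilon_k\Id)}\bigl(\bz_k^*-\tau(K\bu_k^*+B(\bz_k^*))\bigr),\qquad
\bu^{k+1}-\bu_k^*=\frac{\bu^k-\bu_k^*+\tau_{k-1}K(\bz^k-\bz_k^*)}{1+\tau_{k-1}\eta_k}.
\]
Resolvents are nonexpansive. Therefore the distance from $\bz_k^*$ to any trial point of iteration $k$ is at most
\begin{equation}\label{eq:trial}
C\bigl(\|\bw^k-\bw_k^*\|+\|B(\bz^k)-B(\bz_k^*)\|+\|B(\bz^k)-B(\bz^{k-1})\|\bigr),
\end{equation}
where $C$ depends only on $\bar\tau$ and $\|K\|$. Since $B$ is Lipschitz continuous on bounded subsets of $\dom h$, the linesearch terminates.

(i) Put $\Delta_k:=t_{k+1}-t_k\leq\bar\tau$. Monotonicity gives $\cR_k(\bw_k^*)\geq\Delta_k\eta_k\|\bw^{k+1}-\bw_k^*\|^2$. By Lemma~\ref{lem:energy}, with $c_1:=\min\{1,2c_0/\bar\tau\}$,
\[
(1+c_1\Delta_k\eta_k)\cV_{k+1}(\bw_k^*)\leq\cV_k(\bw_k^*).
\]
Let $a_k:=\sqrt{\cV_k(\bw_k^*)}$ and $c_2:=c_1/(2+2c_1\bar\tau)$. As $\sqrt{\cV_{k+1}}$ is $1$-Lipschitz, Lemma~\ref{lem:path} yields
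\[
a_{k+1}\leq(1-c_2\Delta_k\eta_k)a_k+C_1\Delta_k\eta_k^2 .
\]
The value $a_0$ is independent of $m$, because $\varepsilon_0=\eta_0=1$. Let $\bar t:=(2/c_2)^{3/2}$. Since $a_k\leq a_0+C_1t_k$, the ratio $b_k:=a_k/\eta_k$ is bounded independently of $m$ as long as $t_k\leq\bar t+\bar\tau$. For $t_k\geq\bar t$, we have $\eta_k/\eta_{k+1}\leq1+\Delta_k/t_k\leq1+c_2\Delta_k\eta_k/2\leq 2$, and hence
\[
b_{k+1}\leq\bigl(1-\tfrac12c_2\Delta_k\eta_k\bigr)b_k+2C_1\Delta_k\eta_k\leq\max\{b_k,4C_1/c_2\}.
\]
This proves (i), as $\|\bw^k-\bw_k^*\|\leq2a_k$.

(ii) By (i) and \eqref{eq:trial}, all primal iterates and trial points lie in one bounded subset of $\dom h$, even if $(\bu^k)$ is unbounded. If $L>0$ is a Lipschitz constant of $B$ on this subset, then $\tau_k\geq\min\{\bar\tau,\alpha\sqrt\beta/(2L)\}$.

(iii) If $(t_k)$ were bounded, Lemma~\ref{lem:path} would make (ii) applicable, and (ii) implies $t_k\to\infty$.
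\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{th:main}
Let $(\bz^k)$ be the primal iterates of Algorithm~\ref{alg} on an instance of Problem~\ref{prob}, numbered consecutively through all levels.
\begin{enumerate}
\item If $(\bz^k)$ is bounded, then $S\neq\emptyset$ and $\dist(\bz^k,S)\to0$.
\item The sequence $(\bz^k)$ is bounded if $S\neq\emptyset$ and one of the following holds: {\rm(a)} $S$ is bounded; {\rm(b)} the instance has a multiplier; {\rm(c)} all $f_i$ and $g_i$ are tame.
\item If $S\neq\emptyset$ and the sum rule \eqref{eq:sum} holds, then $(\bz^k)$ converges to the element of $S$ of least norm.
\item If $S\neq\emptyset$ and all $f_i$, $g_i$ and $\phi_i$ are tame, then $\|\bz^k-\bz^*\|=\mathcal O(k^{-\gamma})$ for some $\bz^*\in S$ and some $\gamma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Step~3, the sequence is bounded if and only if the algorithm reaches a final level. In that case we denote this level by $m$ and count iterations from its beginning.

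(i) By Proposition~\ref{prop:track}, $t_k\to\infty$ and $\bz^k-\bz_m(t_k)\to0$. By \eqref{eq:path} and Lemma~\ref{lem:approx}(i), every cluster point lies in $S$.

(ii) It suffices to find $m_0$ such that
\begin{equation}\label{eq:unif}
\sup\{\|\bz_m(t)\|:\ m\geq m_0,\ t\geq1\}<\infty .
\end{equation}
Indeed, Proposition~\ref{prop:track}(i) then bounds the iterates of all levels $m\geq m_0$ by one constant, and no restart occurs once $2^m$ exceeds it. In case (a), \eqref{eq:unif} follows from Lemma~\ref{lem:approx}(ii).

For the other cases, fix $\bz^*\in S$, put $r:=\|\bz^*\|+1$ and define, for $\eta\in(0,1]$,
\[
\rho(\eta):=-\min\bigl\{\Gamma(\bz;\bz^*)+\|K\bz\|^2/\eta:\ \|\bz-\bz^*\|\leq r\bigr\}\geq0 .
\]
For $\tz=\bz^*$, the left-hand side of \eqref{eq:path} is convex in $\bz$ and vanishes at $\bz^*$. Hence \eqref{eq:path} holds on the whole segment from $\bz^*$ to $\bz_m(t)$. Every point $\bz$ of this segment with $\|\bz-\bz^*\|\leq r$ therefore satisfies $\varepsilon\langle\bz,\bz-\bz^*\rangle\leq\rho(\eta)$. On the other hand, $\|\bz-\bz^*\|=r$ implies $\langle\bz,\bz-\bz^*\rangle\geq r^2-r\|\bz^*\|\geq1$. Thus
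\begin{equation}\label{eq:trap}
\rho(\eta)<\varepsilon\quad\Longrightarrow\quad\|\bz_m(t)-\bz^*\|<r\ \text{ and }\ \langle\bz_m(t),\bz_m(t)-\bz^*\rangle\leq\rho(\eta)/\varepsilon .
\end{equation}

We claim that $\rho(\eta)=\mathcal O(\eta^\sigma)$ for some $\sigma>0$. In case (b), choose $\bz^*$ with a multiplier $\bu^*$. Then $\Gamma(\bz;\bz^*)\geq-\langle\bu^*,K\bz\rangle$, so $\rho(\eta)\leq\eta\|\bu^*\|^2/4$. In case (c), note that as $\eta\downarrow0$ the minimisers defining $\rho(\eta)$ cluster only in $\cD$, where $\Gamma(\cdot;\bz^*)\geq0$. By lower semicontinuity, $\rho(0^+)=0$. The function $\rho$ is bounded, and it is globally subanalytic because it involves $B$ only through the fixed vector $B(\bz^*)$. The claim follows from \eqref{eq:puiseux}.

Take an integer $m_0\geq2$ with $m_0>1/\sigma$. There is $\bar\eta>0$ such that $\rho(\eta)<\eta^{1/m_0}\leq\eta^{1/m}$ for all $\eta\leq\bar\eta$ and $m\geq m_0$. Now \eqref{eq:unif} follows from \eqref{eq:trap} when $\eta\leq\bar\eta$, and from Lemma~\ref{lem:path} otherwise.

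(iii) The least-norm element $\bz^*$ of $S$ has a multiplier, so (i) and (ii) apply. With this $\bz^*$, we have $\rho(\eta)/\varepsilon=\mathcal O(\eta^{1/2})$ at the final level, since $m\geq2$. By \eqref{eq:trap}, each cluster point $\bar\bz\in S$ satisfies $\langle\bar\bz,\bar\bz-\bz^*\rangle\leq0$. Hence $\|\bar\bz\|\leq\|\bz^*\|$ and $\bar\bz=\bz^*$.

(iv) By (ii), there is a final level $m$. By Proposition~\ref{prop:track} and the second bound of Lemma~\ref{lem:path}, the entire curve $\eta\mapsto\bz_m(\eta^{-3})$ lies in an open ball $U$. Its value at $\eta$ is the only $\bz\in U\cap\dom h$ such that
\[
h(\bz')-h(\bz)+\bigl\langle B(\bz)+\eta^{1/m}\bz+K^2\bz/\eta,\ \bz'-\bz\bigr\rangle\geq0\quad\text{for all }\bz'\in U\cap\dom h,
\]
since a local subgradient inequality for a convex function holds globally. The curve is thus globally subanalytic. By \eqref{eq:puiseux}, it approaches a point $\bz^*$ at a rate $\mathcal O(\eta^{\sigma'})$ with $\sigma'\in(0,1]$. Proposition~\ref{prop:track} gives $\|\bz^k-\bz^*\|=\mathcal O(k^{-\sigma'/3})$, and $\bz^*\in S$ by (i).
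\end{proof}

In view of Example~\ref{ex:sdp}, parts (i) and (iv) have the following consequence.

\begin{corollary}
Apply Algorithm~\ref{alg} to a feasible semidefinite program. If the program has an optimal solution, the iterates converge to one at a rate $\mathcal O(k^{-\gamma})$ for some $\gamma>0$, whatever the duality gap. Otherwise they are unbounded.
\end{corollary}

\section{An impossibility theorem for black-box methods}\label{s:barrier}

We now show that the restrictions in Theorem~\ref{th:main} cannot simply be removed by a better algorithm. It is enough to take $n=2$, $\phi_i=0$ and $g_i=\iota_{\{0\}}$, so that the task is to minimise $f_1+f_2$. In this section we identify $S$ with the set of minimisers in $\R^p$.

\begin{definition}
An \emph{oracle call} specifies $i\in\{1,2\}$, $x\in\R^p$ and $\tau>0$. It returns $f_i(x)$, $\prox_{\tau f_i}(x)$ and, if it exists, the least-norm element of $\partial f_i(x)$. A \emph{black-box method} emits outputs $x^0,x^1,\ldots\in\R^p$ and makes finitely many calls before each one. All its decisions are measurable functions of a random seed and the previous answers. The method is \emph{consistent} if $\dist(x^k,S)\to0$ almost surely on every instance that has a multiplier.
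\end{definition}

There is no restriction on memory, communication or computation. DPRGL, Algorithm~\ref{alg} and the Douglas--Rachford algorithm are all consistent, when their outputs are the iterates of one agent or the shadow iterates.

\begin{theorem}\label{th:barrier}
For every consistent black-box method, there are two solvable instances without a Fenchel duality gap that have the following properties.
\begin{enumerate}
\item In the first, $p=3$, the set $S$ is a nondegenerate compact segment, and almost surely both of its endpoints are cluster points of $(x^k)$.
\item In the second, $p=4$, and almost surely $(x^k)$ is unbounded and $\limsup_k\dist(x^k,S)\geq1$.
\end{enumerate}
Consequently, no black-box method achieves $\dist(x^k,S)\to0$ almost surely on every solvable instance.
\end{theorem}

The proof hides the feasible set, so that the objective can repeatedly be raised on it without changing earlier answers. Write $x=(a,s,r)\in\R^d\times\R\times\R$ and let $f_1:=\iota_{\{s=0\}}$. For irrational $\omega\in(0,1)$, let $I_l$ be the closed dyadic interval of length $2^{-l}$ containing $\omega$, and set
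\[
\psi(r):=\sup_{l\geq1}2^{-l}\dist(r,I_l).
\]
This convex function vanishes only at $\omega$. Each $I_l$ is a neighbourhood of $\omega$, so $\psi(r)=o(|r-\omega|)$ as $r\to\omega$.

Let $X\subseteq\R^d$ be closed and convex. Let $F_1\leq F_2\leq\cdots$ be continuous convex functions on $X$ with a finite continuous supremum $F_\infty$, and let $0=M_1\leq M_2\leq\cdots$. For $1\leq j\leq\infty$, \emph{instance $j$} is given by $f_1$ and
\begin{equation}\label{eq:hard}
f_2(a,s,r):=\sup_{l\in\N,\ 1\leq l\leq j}\{F_l(a)-M_ls\}\quad\text{if }a\in X,\ r\in[0,1],\ \psi(r)\leq s\leq1,
\end{equation}
with $f_2=+\infty$ elsewhere. The function $f_2$ is proper, lsc and convex. The sum $f_1+f_2$ equals $F_j(a)$ on $X\times\{0\}\times\{\omega\}$ and $+\infty$ elsewhere. We say that a call to $f_2$ at $x$ is \emph{blind} if the returned proximal point has $s>0$, and $x$ either has $s>0$ or lies outside $\dom f_2$.

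\begin{lemma}\label{lem:hide}
Fix a finite $j$ and $M_1,\ldots,M_j$. Let $\omega$ be uniformly distributed on $(0,1)$, independently of the seed. Then, almost surely, every call to $f_2$ made on instance $j$ is blind.
\end{lemma}
\begin{proof}
We first show that a call at $x=(a,s,r)$ with $r\neq\omega$ is blind. If $x\in\dom f_2$, then $s\geq\psi(r)>0$. Suppose that the proximal point had zero $s$-coordinate. It would then be of the form $(a^+,0,\omega)$. Replace $\omega$ by the point $r'$ at a small distance $\delta$ from it in the direction of $r$, and replace $0$ by $\psi(r')=o(\delta)$. The value of $f_2$ does not increase, since $M_l\geq0$. The squared distance to $x$ changes by $-2\delta|r-\omega|+o(\delta)<0$. This contradicts the definition of the proximal point.

It remains to show that almost surely no call has $r=\omega$. Define $f_2^{[m]}$ as in \eqref{eq:hard}, using only the terms $l\leq m$ of $\psi$. This function depends on $\omega$ only through $I_m$, and it agrees with $f_2$ on $\{s>2^{-m}\}$. Moreover, its domain decreases to $\dom f_2$ as $m\to\infty$. Subgradients and proximal points of convex functions are characterised by local conditions. Hence a blind call to $f_2$ receives the same answer from $f_2^{[m]}$ for all large $m$.

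Suppose that some call has $r=\omega$, and consider the first one. All earlier calls to $f_2$ are blind. For large $m$, the run against $f_2^{[m]}$ with the same seed therefore makes this call as well. But the countably many calls of that run are determined by $I_m$ and the seed. Conditionally on these, $\omega$ is uniform on $I_m$, so the event has probability zero. A union over $m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
For (i), take
\[
X=[-1,1],\qquad F_j(a)=4^{-j}\bigl((-1)^ja-2\bigr).
\]
Then $F_j\uparrow0$, and the only minimiser of $F_j$ is $(-1)^{j+1}$. For (ii), take
\[
X=[0,\infty)\times[0,1],\qquad F_j(a)=\max\{a_2-a_1/j,\,-a_2/j\}.
\]
Then $F_j(a)\uparrow a_2$. The minimisers of $F_j$ form $[j+1,\infty)\times\{1\}$, while those of $F_\infty$ form $[0,\infty)\times\{0\}$. In both cases, $\min F_j\to0=\min F_\infty$. Let $S_j$ be the solution set of instance $j$.

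For finite $j$, the inequality $f_2(x)+M_js\geq\min F_j$ holds on instance $j$ and on instance $\infty$. On instance $j$, equality holds on $S_j$. At those points, $(0,-M_j,0)$ is therefore a subgradient of $f_2$ and its negative is a subgradient of $f_1$. Thus instance $j$ has a multiplier. On instance $\infty$, the same inequality shows that the dual value is at least $\sup_j\min F_j=0$, so there is no duality gap.

Let $\omega$ be uniformly distributed; probabilities now refer to $\omega$ and the seed together. We choose deterministic numbers $M_j$ and integers $0=k_0<k_1<\cdots$ by induction. Suppose that $M_1,\ldots,M_j$ and $k_{j-1}$ are fixed, and run the method on instance $j$. By consistency, there is $k_j>k_{j-1}$ such that
\begin{equation}\label{eq:visit}
\dist(x^{k_j},S_j)\leq1/j
\end{equation}
with probability at least $1-2^{-j}$.

Collect the query points in $\dom f_2$ and the proximal points of all calls to $f_2$ made before output $k_j$. By Lemma~\ref{lem:hide}, this is almost surely a finite set of points with $s>0$. We can therefore choose $M_{j+1}\geq M_j$ such that, with probability at least $1-2^{-j}$,
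\[
F_\infty(a)-M_{j+1}s<F_1(a)\quad\text{at each of these points}.
\]
On this event, whatever nondecreasing choices of $M_l$ are made later, all terms of \eqref{eq:hard} with $l>j$ are inactive near these points. The domain of $f_2$ does not depend on $j$. Hence the runs on instances $j$ and $\infty$ coincide up to output $k_j$.

It follows that the run on instance $\infty$ satisfies \eqref{eq:visit} with probability at least $1-2^{1-j}$. By the Borel--Cantelli lemma, it almost surely does so for all large $j$. By Fubini's theorem, we may fix an irrational $\omega$ for which this holds for almost every seed. The descriptions of $S_j$ and $S_\infty$ now give (i) and (ii). Finally, a method achieving $\dist(x^k,S)\to0$ almost surely on every solvable instance would be consistent, contradicting (ii).
\end{proof}

\begin{corollary}
For every stepsize and every starting point in $\R^4$, there are proper lsc convex functions $f_1,f_2$ such that $f_1+f_2$ has a minimiser, strong duality holds, and the shadow sequence of the Douglas--Rachford algorithm is unbounded and does not approach the set of minimisers.
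\end{corollary}

\section{Concluding remarks}\label{s:conc}

The existence of a saddle point is not enough for any black-box method to solve Problem~\ref{prob} in general, and uniqueness is not enough for the iterates of DPRGL. With vanishing regularisation and restarts, a nonempty bounded solution set gives convergence in distance, and for tame data existence alone gives convergence at a polynomial rate.

The positive results have limitations. The exponent in Theorem~\ref{th:main}(iv) is not explicit and may be small. We do not claim that Algorithm~\ref{alg} retains the $\mathcal O(1/N)$ ergodic rate of DPRGL when a multiplier exists. Like DPRGL, it also relies on global scalar sums. Finally, the instance in Theorem~\ref{th:counter} is built from infinitely many scales, and we do not know whether the unregularised iterates can fail on a tame instance with a unique saddle point.

\end{document}
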